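# ON NECESSARY AND SUFFICIENT CONDITIONS FOR UNIVERSAL ASYMPTOTIC OPTIMALITY OF RECURSIVE KERNEL ALGORITHMS WITH DECREASING BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

A machine that learns with a teacher receives patterns $X_n\in R^N$ with their categories $Y_n=\pm1$, and corrects its discriminant function after each one. The basic kernel algorithm of this kind is

$$D_n(x)=(1-a_n)D_{n-1}(x)+a_nY_nh_n^{-N}K\big((x-X_n)/h_n\big).\tag{1.1}$$

Wolverton and Wagner [14] studied the gains $a_n=1/n$. Watanabe [13] allowed any gains with $a_n\to0$ and $\sum a_n=\infty$, together with bandwidths decreasing to zero. He proved that the probability of misclassification tends to the Bayes value

- in the mean (type II), if $a_nh_n^{-N}\to0$ and the class densities are uniformly continuous;
- with probability one (type I), if $\sum a_n^2h_n^{-N}<\infty$ and the class densities are Lipschitz.

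The question behind these theorems is which gains and bandwidths make the machine learn, whatever the distribution may be.

For the non-recursive kernel estimate, Devroye and Krzyżak [1] showed that convergence in probability and with probability one are equivalent, and hold for all distributions when $h_n\to0$ and $nh_n^N\to\infty$. For recursive rules, Devroye and Wagner [2] removed the continuity of the densities. Krzyżak and Pawlak [8], Györfi, Kohler and Walk [6] and Walk [12] gave sufficient conditions that need no density. Greblicki and Pawlak [5] found necessary and sufficient conditions for the particular weighting in which all kernels have the same height. Regularly varying gains are studied in [10], and polynomial gains without square summability, for general stochastic approximation, in [11]. We know of no characterization for general gains in (1.1).

We give one for both types of optimality. The training sequence is independent and identically distributed, the gains are arbitrary in $(0,1)$ after the first, and the bandwidths are nonincreasing as in [13]. The kernel is bounded, radially nonincreasing and of bounded support. In this setting we prove the following.

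1. Type II optimality for every distribution is equivalent to three explicit conditions on $\{a_n,h_n\}$, which do not involve the kernel (Theorem 3.1).
2. Type I optimality for every distribution holds exactly when, in addition, the algorithm learns every biased coin with probability one. This is decided by an explicit series (Theorem 4.1).
3. The Wolverton–Wagner algorithm is optimal of type I for every distribution if and only if $h_n\to0$ and $nh_n^N\to\infty$. More generally, under Watanabe's type II conditions and for nonincreasing gains, the exact condition for type I is $a_n\log n\to0$.
4. There are sequences satisfying Watanabe's type I conditions for which the algorithm is optimal of type II for all densities and all discrete distributions, but fails for a singular continuous distribution.

Section 2 contains the formulation and three lemmas. Section 3 treats type II, using truncation as in the classical theory of relatively stable sums [4]. Section 4 treats type I. The combination of a covering inequality with martingale differences comes from [1]. The new difficulty is that, under a singular distribution, different regions forget old observations at different speeds. We overcome it by grouping the observations separately at each pattern, according to the mass of the ball that their kernel reaches.

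## § 2. The formulation of the problem and Preliminaries.

Let $Z_n=(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $R^N\times\{1,-1\}$. The distribution $\mu$ of $X$ is arbitrary, and $\eta(x)=\mathrm E[Y\mid X=x]$. A discriminant function $g$ chooses the category $1$ when $g(x)\ge0$. Its probability of misclassification exceeds the Bayes value by

$$\mathcal R(g)=\int|\eta|\;1\{g\text{ and }\eta\text{ lead to different decisions}\}\,d\mu.\tag{2.1}$$

DEFINITION 1. The sequence $\{D_n\}$ is AO(I) if $\mathcal R(D_n)\to0$ with pr. 1, and AO(II) if $\mathrm E\mathcal R(D_n)\to0$. It is *universally* AO(I) or AO(II) if this holds for every distribution of $(X,Y)$.

The kernel $K(u)\ge0$ is a bounded nonincreasing function of $\|u\|$, positive near the origin and of bounded support. After multiplying it by a constant and rescaling the pattern space, we may assume

$$\kappa\,1\{\|u\|\le r\}\le K(u)\le 1\{\|u\|\le1\},\qquad 0<\kappa,r\le1 .$$

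LEARNING ALGORITHM. Let $a_1=1$, let $0<a_n<1$ for $n\ge2$, and let $1\ge h_1\ge h_2\ge\cdots>0$. Put $D_0=0$ and define $D_n$ by (1.1).

We write

$$p_n=h_n^N,\qquad W_n=\prod_{j=2}^n(1-a_j)^{-1},\qquad v_n=\frac{a_nW_n}{p_n},\qquad V_n=\sum_{i\le n}v_i ,$$

and $G_n(x,y)=K((x-y)/h_n)$. Then $1\le W_n=\sum_{i\le n}p_iv_i\le V_n$, and

$$W_nD_n(x)=S_n(x):=\sum_{i\le n}v_iY_iG_i(x,X_i).\tag{2.2}$$

We call $v_i$ the weight of the $i$-th observation. Up to a constant factor, every positive sequence of weights arises from some gains. For $t>0$ put

$$U_n(t)=\#\{i\le n:v_i>t\},\qquad T_n(t)=\sum_{i\le n}\min(v_i/t,1),\qquad \Psi_n(t)=\sum_{i\le n}p_i\min(v_i/t,1).$$

Let $b_n$ be the least $t\ge1$ with $\Psi_n(t)\le1$. It is nondecreasing in $n$, and $b_n\le W_n$. These quantities depend only on the gains and bandwidths.

Let $B(x,s)$ denote a closed ball, and put $\phi_n(x)=\mu(B(x,rh_n))$.

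LEMMA 2.1. (1) *For $\mu$-almost every $x$, as $s\to0$, the ratio $\mu(B(x,s))/s^N$ has a limit $d(x)\in(0,\infty]$, and the $\mu$-average of $\eta$ over $B(x,s)$ tends to $\eta(x)$. If $\mu$ has a density, then $d<\infty$ almost everywhere.*

(2) *There is $\gamma=\gamma(N,r)$ such that $\int_{B(z,h_n)}\phi_n(x)^{-1}d\mu(x)\le\gamma$ for all $z$ and $n$.*

PROOF. Part (1) is the differentiation theorem for Radon measures [9, Chapter 2]. For (2), cover $B(z,h_n)$ by $\gamma$ sets of diameter at most $rh_n$. On each such set $A$ we have $\phi_n\ge\mu(A)$. ∎

A point with the two limit properties in (1) will be called regular.

LEMMA 2.2. *For each $n$ in an interval of positive integers, let $F_n$ be a bounded function of the training sequence. Suppose that*

(1) *replacing the value $z$ of $Z_i$ by $z'$ changes $F_n$ by at most $c_{ni}(z)+c_{ni}(z')$, where $c_{ni}\ge0$ and $\sum_i\mathrm Ec_{ni}(Z_i)\le3$;*

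(2) *$c_{ni}\le c$ for $i$ outside a set $\mathcal H$, and $\sum_{i\in\mathcal H}\sup_zc_{ni}(z)\le\tau$;*

(3) *for some nonrandom $\Gamma_n$, the sequence $\Gamma_n-F_n$ is nondecreasing with values in $[0,\Gamma]$.*

*Then, for $0<\delta\le1$,*

$$P\Big\{\sup_n(F_n-\mathrm EF_n)>2\tau+2\delta\Big\}\le(\Gamma/\delta+1)\exp\big(-\delta^2/(28c)\big).$$

PROOF. Write $F_n-\mathrm EF_n$ as the sum of its Doob martingale differences. The $i$-th is at most $c_{ni}(Z_i)+\mathrm Ec_{ni}(Z_i)$ in absolute value. Those with $i\in\mathcal H$ contribute at most $2\tau$. The others are bounded by $2c$, and their conditional variances add up to at most $12c$.

By Freedman's inequality [3], a sum of martingale differences bounded by $R$, with total conditional variance at most $s^2$, exceeds $\delta$ with probability at most $\exp(-\delta^2/(2R\delta+2s^2))$. Hence

$$P\{F_n-\mathrm EF_n>2\tau+\delta\}\le\exp(-\delta^2/(28c)).$$

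There are at most $\Gamma/\delta+1$ maximal intervals on which $\lfloor(\Gamma_n-\mathrm EF_n)/\delta\rfloor$ is constant. If $n'$ is the first point of the interval containing $n$, then (3) gives $F_n-\mathrm EF_n\le F_{n'}-\mathrm EF_{n'}+\delta$. A union bound over the points $n'$ finishes the proof. ∎

LEMMA 2.3. *Let $\theta\le1/2$, and suppose that $U_m(s)\le\theta T_m(s)$ for all $m\le n$ and $s\ge t$. Then, whenever $1\ge g_1\ge\cdots\ge g_n\ge0$,*

$$\#\{i\le n:v_ig_i>t\}\le7\theta\sum_{i\le n}\min(v_ig_i/t,1).$$

PROOF. The right derivative of $sT_m(s)$ is $U_m(s)$. Therefore

$$\sqrt s\,T_m(s)\text{ is nonincreasing on any interval where }U_m\le T_m/2.\tag{2.3}$$

For $j\ge0$ let $m_j=\#\{i:g_i>2^{-j-1}\}$ and $A_j=T_{m_j}(2^jt)$, with $m_{-1}=A_{-1}=0$. Among the indices $m_{j-1}<i\le m_j$, at most $U_{m_j}(2^jt)\le\theta A_j$ satisfy $v_ig_i>t$. By (2.3),

$$A_j\le2^{-1/2}A_{j-1}+2\sum_{m_{j-1}<i\le m_j}\min(v_ig_i/t,1).$$

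Sum over $j$ and use $2/(1-2^{-1/2})<7$. ∎

## § 3. Type II case.

Fix a regular point $x$. We call $\zeta_i=v_iG_i(x,X_i)$ the vote of the $i$-th observation at $x$, and put

$$\Phi_n(t)=\sum_{i\le n}\mathrm E\min(\zeta_i/t,1).$$

Let $\beta_n=\beta_n(x)$ be the least $t\ge1$ with $\Phi_n(t)\le1$. It is nondecreasing in $n$, and $\beta_n\le V_n$. Since $\zeta_i\ge\kappa v_i$ with probability at least $\phi_i(x)$,

$$\Phi_n(t)\ge\kappa\sum_{i\le n}\phi_i(x)\min(v_i/t,1)\ge\kappa\,\phi_n(x)\,T_n(t).\tag{3.1}$$

Put $\tilde\zeta_i=\min(\zeta_i,\beta_i)$ and $\zeta_i'=\zeta_i-\tilde\zeta_i$, and define

$$\Delta(s,j]=\sum_{s<i\le j}\big(Y_i\zeta_i-\mathrm E[Y_i\tilde\zeta_i]\big),\qquad Q_n=\sum_{i\le n}\mathrm E\tilde\zeta_i^2,$$

$$R_n=\sum_{i\le n}\mathrm E\min(\zeta_i'/\beta_n,1),\qquad \omega_n=2Q_n^{1/2}/\beta_n+R_n .$$

We always have $Q_n\le\beta_n^2$ and $R_n\le1$. Doob's inequality, applied to the truncated votes, gives

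$$\mathrm E\min\Big(1,\max_{s<l\le j}\frac{|\Delta(s,l]|}{t}\Big)\le\frac{2Q_j^{1/2}}t+\sum_{s<i\le j}\mathrm E\min(\zeta_i'/t,1).\tag{3.2}$$

When $t\ge\beta_j/2$, the right side is at most $2\omega_j$.

LEMMA 3.1. *Suppose that $h_n\to0$ and that, at the regular point $x$,*

$$\sum_{i\le n}P\{\zeta_i>\varepsilon\beta_n\}\longrightarrow0\qquad\text{for every }\varepsilon>0.\tag{3.3}$$

*Then $\beta_n\to\infty$, $\omega_n\to0$, and $(S_n(x)-\Delta(0,n])/\beta_n\to\eta(x)$. If (3.3) holds for $\mu$-almost all $x$, then $\{D_n\}$ is* AO(II).

PROOF. The term $i=1$ in (3.3) forces $\beta_n\to\infty$. Next,

$$\beta_nR_n\le\int_1^{2\beta_n}\sum_{i:\,\beta_i\le t}P\{\zeta_i>t\}\,dt .$$

The integrand is at most 1. It tends to 0 as $t\to\infty$, by (3.3) at the last index with $\beta_i\le t$. Thus $R_n\to0$. Also

$$Q_n\le\varepsilon\beta_n^2+\beta_n^2\sum_{i\le n}P\{\zeta_i>\varepsilon\beta_n\},$$

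so $\omega_n\to0$.

For large $n$ we have $\Phi_n(\beta_n)=1$, so $R_n\to0$ implies $\sum_{i\le n}\mathrm E\tilde\zeta_i\sim\beta_n$. As a function of $X_i$, the variable $\tilde\zeta_i$ has upper level sets that are open or closed balls about $x$ of radius at most $h_i$. Integrating over the levels and using regularity gives $\mathrm E[Y_i\tilde\zeta_i]=(\eta(x)+o(1))\mathrm E\tilde\zeta_i$. Summation proves the third limit.

By (3.2), $S_n(x)/\beta_n\to\eta(x)$ in probability. The last assertion follows from (2.1) and bounded convergence. ∎

LEMMA 3.2. *Let $0<c\le1\le C$. Suppose that there are pairs $(n,t)$, with $n$ arbitrarily large, such that for $\mu$-almost all $x$*

$$\sum_{i\le n}P\{\zeta_i>ct\}\ge c\qquad\text{and}\qquad\Phi_n(t)\le C .$$

*Then $\{D_n\}$ is not* AO(II) *for this $\mu$ and some constant $\eta<0$.*

PROOF. Let $\zeta^*=\max_{i\le n}\zeta_i$. Then $P\{\zeta^*>ct\}\ge1-e^{-c}\ge c/2$. The sum $\sum\min(\zeta_i/t,1)$ exceeds $4C/c$ with probability at most $c/4$. Since $\zeta_i\le\max(t,\zeta^*)\min(\zeta_i/t,1)$, with probability at least $c/4$ we have

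$$0<\sum_{i\le n}\zeta_i\le4Cc^{-2}\zeta^*.\tag{3.4}$$

Take fair signs $\sigma_i$ and Bernoulli variables $\chi_i$ of mean $\theta$, independent of one another and of the patterns. Let $Y_i=-1$ if $\chi_i=1$, and $Y_i=\sigma_i$ otherwise. Then

$$\eta\equiv-\theta,\qquad Y_i\ge\sigma_i-2\chi_i.\tag{3.5}$$

Choose $\theta=c^2/(64C)$ and condition on patterns satisfying (3.4). The event $\sum\sigma_i\zeta_i\ge\zeta^*$ has probability at least $1/4$, and the event $2\sum\chi_i\zeta_i>\zeta^*$ has probability at most $1/8$. Hence $P\{S_n(x)\ge0\}\ge c/32$, and $\mathrm E\mathcal R(D_n)\ge\theta c/32$. ∎

Consider the following conditions.

$$h_n\to0.\tag{C1}$$

$$\sum_{i\le n}p_i\,1\{v_i>\varepsilon b_n\}\to0\quad\text{for every }\varepsilon>0.\tag{C2}$$

$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{t\ge Lb_n}\frac{U_n(t)}{T_n(t)}=0.\tag{C3}$$

Condition (C2) says that no single vote matters under a uniform distribution. Condition (C3) says the same when the patterns gather in small clusters of mass $1/T_n(t)$.

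THEOREM 3.1. *For the algorithm of § 2:*

(1) *$\{D_n\}$ is* AO(II) *whenever $\mu$ has a density if and only if* (C1) *and* (C2) *hold.*

(2) *$\{D_n\}$ is universally* AO(II) *if and only if* (C1), (C2) *and* (C3) *hold.*

PROOF. Condition (C2) forces $b_n\to\infty$, so $\Psi_n(b_n)=1$ for large $n$. Discarding the terms with $v_i>\min(s,1)b_n$, we obtain

$$\Psi_n(sb_n)\to1/s\qquad\text{for every }s>0.\tag{3.6}$$

*Sufficiency.* We verify (3.3). Since $\phi_i(x)/p_i\to r^Nd(x)$, relations (3.1) and (3.6) give

$$\liminf_n\beta_n(x)/b_n\ge\kappa r^Nd(x).\tag{3.7}$$

If $d(x)<\infty$, then $P\{\zeta_i>0\}\le C(x)p_i$ for all $i$, and (3.3) follows from (C2) and (3.7). This covers (1).

Let $d(x)=\infty$, and fix $\varepsilon\le1$ and $\theta\le1/2$. By (C3) there are $L$ and $m_0$ such that $U_m(s)\le\theta T_m(s)$ for $m\ge m_0$ and $s\ge Lb_m$. By (3.7), $t=\varepsilon\beta_n$ eventually exceeds both $Lb_n$ and $V_{m_0}$. Lemma 2.3 then applies with $g_i=G_i(x,X)$. Taking expectations,

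$$\sum_{i\le n}P\{\zeta_i>\varepsilon\beta_n\}\le7\theta\,\Phi_n(\varepsilon\beta_n)\le7\theta/\varepsilon .$$

As $\theta$ is arbitrarily small, (3.3) holds.

*Necessity of* (C1). Suppose $h_n\ge h>0$. Let $\mu$ be uniform on a ball of diameter $rh$. Let $Y=1$ on a subset $A$ of measure $\kappa/4$, and $Y=-1$ elsewhere. On the ball,

$$S_n(x)\le(1+\kappa)\sum_{i\le n}v_i1\{X_i\in A\}-\kappa V_n .$$

By Markov's inequality, all of $A$ is misclassified with probability at least $1/2$.

*Necessity of* (C2). Let $\mu$ be uniform on the unit cube. There $\phi_i(x)\ge c'p_i$ for a constant $c'>0$, and $\Phi_n(b_n)\le2^N\Psi_n(b_n)\le2^N$. If (C2) fails, Lemma 3.2 applies with $t=b_n$.

*Necessity of* (C3). Suppose that (C2) holds and (C3) fails. There are then $c_1>0$ and a sequence of pairs $(n,t)$ with

$$n\to\infty,\qquad t/b_n\to\infty,\qquad U_n(t)\ge c_1T_n(t).$$

Along this sequence $\Psi_n(t)\to0$, by (3.6). If $T_n(t)$ is bounded along a subsequence, Lemma 3.2 applies to a point mass. So assume $T_n(t)\to\infty$.

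We build a Cantor set in stages, starting from the unit cube. Suppose that the present stage consists of $J$ disjoint closed cubes of side $s$. Choose a new pair $(n,t)$ with

$$T:=T_n(t)\ge J,\qquad\Psi_n(t)\le Js^N,$$

and an integer $q$ with $T\le Jq^N\le2^NT$. Divide each cube into $q^N$ subcubes of side $u=s/q$. In each subcube keep a concentric closed cube of side at most $u/2$ and diameter at most $rh_n$, all of the same size. These form the next stage.

Let $\mu$ be the probability measure that gives equal mass to the cubes of each stage. It is singular and has no atoms. Take $x$ in its support and $i\le n$. The ball $B(x,rh_i)$ contains a retained cube, while $B(x,h_i)$ meets at most $(2h_i/u+2)^N$ subcubes. Therefore

$$\phi_i(x)\ge\frac{2^{-N}}T,\qquad\mu(B(x,h_i))\le4^N\Big(\frac{p_i}{Js^N}+\frac1T\Big).$$

It follows that $\sum_{i\le n}P\{\zeta_i>\kappa t\}\ge2^{-N}c_1$ and $\Phi_n(t)\le2\cdot4^N$. These constants are the same at every stage, so Lemma 3.2 completes the proof. ∎

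COROLLARY 3.1.1. *Watanabe's type II conditions*

$$h_n\to0,\qquad\sum a_n=\infty,\qquad a_nh_n^{-N}\to0\tag{3.8}$$

*imply that $\{D_n\}$ is universally* AO(II). *They are also necessary if $v_n$ is eventually nondecreasing, in particular if $1/a_{n+1}\le1/a_n+1$ for large $n$.*

PROOF. Under (3.8), $W_n\to\infty$ and $\max_{i\le n}v_i=o(W_n)$. So $b_n=W_n$ for large $n$, and (C2) and (C3) are immediate.

Conversely, assume (C1) and (C2). Since $b_n\to\infty$, both $\sum a_n$ and $\sum p_n$ diverge. Suppose that $v_n>\varepsilon b_n$ for infinitely many $n$. For such $n$, large enough, choose $j$ with $1/4\le\sum_{n<i\le j}p_i\le1/2$. By (3.6), $\Psi_j(4b_n)<1$, so $b_j\le4b_n$. Then $v_i>\varepsilon b_j/4$ for $n<i\le j$, contrary to (C2). Hence $a_n/p_n=v_n/W_n\le v_n/b_n\to0$.

Finally, $1/a_{n+1}\le1/a_n+1$ is equivalent to $p_{n+1}v_{n+1}\ge p_nv_n$. ∎

EXAMPLE. Start with $p_1=1/8$. For $k=2,3,\dots$ perform two steps.

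- Append weights equal to 1, at the current bandwidth, until the totals $W$ and $V$ satisfy $V\ge2^kW$ and $W$ is at least $k$ times every weight used so far.
- Append a burst of $u=\lceil V/(kW)\rceil$ weights equal to $kW$, at a smaller bandwidth for which $uk^2p_i\le2^{-k-2}$.

The series $\sum a_n^2/p_n=\sum p_nv_n^2/W_n^2$ converges and $W_n\to\infty$, so Watanabe's type I conditions hold.

From the start of burst $k$ until the next burst, all weights outside burst $k$ are at most $W_n/k$. The burst itself has $\sum p_i\le2^{-k}$ and $\sum p_iv_i\le2^{-k}W_n$. Thus $b_n\sim W_n$ and (C2) holds. Also $\max_{i\le n}v_i=o(V_n)$, so at an atom (3.1) gives $\liminf\beta_n/V_n>0$, and (3.3) follows. The algorithm is therefore AO(II) for every density and every discrete distribution.

At the end of burst $k$, however, $t=kW/2$ gives $U_n(t)\ge T_n(t)/3$. So (C3) fails, and the algorithm is not AO(II) for the Cantor measure constructed above.

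If each burst is shortened to a single observation, then (C3) holds while $a_n/p_n$ is unbounded. Thus (3.8) is not necessary in general.

## § 4. Type I case.

For $m\ge0$ define the block $I_m=\{n:2^m\le V_n<2^{m+1}\}$. Let $M_m(\delta)$ be the least number of indices in $I_m$ whose weights add up to at least $\delta2^m$, and $\infty$ if there is no such set. Consider

$$\sum_m\exp(-M_m(\delta))<\infty\quad\text{for every }\delta>0.\tag{C4}$$

This is a block condition of the kind familiar from strong laws for weighted coin tosses; compare the Borel property in [7].

THEOREM 4.1. *For the algorithm of § 2, the following are equivalent.*

(1) *$\{D_n\}$ is universally* AO(I).

(2) *$\{D_n\}$ is universally* AO(II), *and it is* AO(I) *whenever $\mu$ is concentrated at one point.*

(3) *Conditions* (C1)–(C4) *hold.*

PROOF. Bounded convergence shows that (1) implies (2).

*Step 1: (2) implies (3).* Theorem 3.1 gives (C1)–(C3), so $V_n\to\infty$. Suppose that the series in (C4) diverges for some $\delta$. Take a point mass and the categories in (3.5), with $\theta=\min(\delta,1)/32$. For any index set $I$ of total weight at most $2^{m+1}$, symmetry and Markov's inequality give

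$$P\Big\{\sum_{i\in I}v_iY_i\ge-\delta2^{m-1}\Big\}\ge\frac12-\frac{8\theta}\delta\ge\frac14.\tag{4.1}$$

For each $m$ with $M_m(\delta)<\infty$, choose a set of indices attaining that minimum. Let $A_m$ be the event in (4.1) for all indices preceding $I_m$. Let $B_m$ be the event that the chosen indices all have $Y_i=1$ and that the event in (4.1) occurs for the rest of $I_m$.

The $B_m$ are independent, and $P(B_m)\ge e^{-M_m(\delta)}/4$. Moreover, $A_m$ is independent of $B_m,B_{m+1},\dots$. Decomposing according to the last $B_m$ that occurs in a finite range, we get

$$P\Big(\bigcup_{m_1\le m\le m_2}A_m\cap B_m\Big)\ge\frac14P\Big(\bigcup_{m_1\le m\le m_2}B_m\Big)\longrightarrow\frac14\qquad(m_2\to\infty).$$

On $A_m\cap B_m$ the decision at the end of $I_m$ is wrong. This happens infinitely often with probability at least $1/4$, contrary to (2).

*Step 2: division of the votes.* Assume (3). By the proof of Theorem 3.1, Lemma 3.1 applies at every regular point. It suffices to prove

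$$\int\min\big(1,|\Delta(0,n]|/\beta_n\big)\,d\mu\longrightarrow0\qquad\text{with pr. 1},\tag{4.2}$$

since then $S_n/\beta_n\to\eta$ in $\mu$-measure with pr. 1.

Define the *level* of $x$ at time $n$ by $k_n(x)=\lfloor\log_2(1/\phi_n(x))\rfloor$. It is nondecreasing in $n$. Lemma 2.1 gives

$$\mu\{x\in B(z,h_i):k_i(x)\ge k\}\le\gamma2^{-k}.\tag{4.3}$$

Let $\Sigma(x)$ consist of 0 and the indices $j$ with $k_{j+1}(x)>k_j(x)$. Let $\lambda_n(x)$ be its largest element below $n$. The level is constant on $(\lambda_n,n]$. We prove (4.2) separately for the old votes $\Delta(0,\lambda_n]$ and the recent votes $\Delta(\lambda_n,n]$. Throughout, $\delta_k=(k+1)^{-2}$.

We shall use the following observation. Replacing $Z_i$ changes a quantity $\min(1,\max_j|\Delta(s,j]|/t_j)$ by at most the sum of the old and new values of $\min(\zeta_i/t,1)$, provided that $t_j\ge t$ for all terms containing $Z_i$.

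*Step 3: the old votes.* Fix $x$, and put $s_0=0$ and $\beta_0=1$. Let $s_{q+1}$ be the least $j\in\Sigma(x)$ with $\beta_j\ge2\beta_{s_q}$. If there is none, put $s_{q+1}=\infty$ and stop. The sets $\Sigma_q=\Sigma(x)\cap(s_q,s_{q+1}]$ are finite, because $\beta_j\to\infty$. Define

$$f_{q,n}(x)=1\{n>s_q\}\,\min\Big(1,\ \max_{j\in\Sigma_q}\frac{|\Delta(s_q,j]|}{\beta_{\max(j,n)}}\Big),$$

where an empty maximum is zero. Then

$$\min\big(1,|\Delta(0,\lambda_n]|/\beta_n\big)\le\sum_qf_{q,n}(x).\tag{4.4}$$

By (3.2), the terms with $s_{q+1}\le n$ have total expectation at most

$$\frac2{\beta_n}\sum_{q:\,s_{q+1}\le n}Q_{s_{q+1}}^{1/2}+R_n .$$

This is at most 5 and tends to zero, since the $\beta_{s_q}$ at least double and $Q_j^{1/2}=o(\beta_j)$.

At most one further term is nonzero, the one with $s_q<n<s_{q+1}$. Let $j'$ be the maximum of $n$ and the elements of $\Sigma_q$ below $s_{q+1}$. Then $\beta_{j'}\le2\beta_n$, so this term has expectation at most $2\omega_{j'}+2\omega_{s_{q+1}}$, with $\omega_\infty=0$. This also tends to zero. By bounded convergence,

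$$\int\sum_q\mathrm Ef_{q,n}\,d\mu\longrightarrow0.\tag{4.5}$$

For each $x$ and $k$ there is at most one $q$ with $k_{s_q+1}(x)=k$. Let $F_n^k$ be the integral of the corresponding $f_{q,n}(x)$ over those $x$ for which $q$ exists. We check the hypotheses of Lemma 2.2.

Let $j''$ be the largest element of $\Sigma_q\cup\{s_q\}$ below $s_{q+1}$. An observation with $i\le j''$ appears only with denominators at least $\beta_{j''}/2$. A later one appears only with a denominator at least $\beta_{s_{q+1}}$. Since $\Phi_j(\beta_j)\le1$, hypothesis (1) holds with the bound $2+1$.

Every observation entering $f_{q,n}(x)$ has $k_i(x)\ge k$. By (4.3), hypothesis (2) holds with $c=\gamma2^{-k}$ and $\mathcal H$ empty.

Finally, $f_{q,n}$ is nonincreasing for $n>s_q$. So hypothesis (3) holds with $\Gamma_n=\mu\{x:q\text{ exists and }s_q<n\}$ and $\Gamma=1$. Consequently

$$P\Big\{\sup_n(F_n^k-\mathrm EF_n^k)>2\delta_k\Big\}\le(\delta_k^{-1}+1)\exp\big(-2^k\delta_k^2/(28\gamma)\big).$$

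This is summable in $k$. Thus with pr. 1, for every sufficiently large $k^*$ and all $n$,

$$\sum_kF_n^k\le\sum_{k<k^*}F_n^k+\sum_k\mathrm EF_n^k+2\sum_{k\ge k^*}\delta_k .$$

For fixed $k$, we have $F_n^k\to0$ for every training sequence, since $\beta_n(x)\to\infty$. Let $n\to\infty$, using (4.5), and then let $k^*\to\infty$. By (4.4), the old votes satisfy (4.2).

*Step 4: two estimates.* First, for every regular $x$,

$$\inf_n\frac{\beta_n(x)}{\phi_n(x)^2V_n}>0.\tag{4.6}$$

Indeed, by (C3) and (2.3) there is $L$ such that, for large $n$, the function $\sqrt t\,T_n(t)$ is nonincreasing for $t\ge Lb_n$. Take $t=\max(\beta_n,Lb_n)$, which is at most $C(x)\beta_n$ by (3.7). If $t\le V_n$, then $T_n(V_n)=1$ and (3.1) give

$$1\ge\Phi_n(t)\ge\kappa\phi_n\sqrt{V_n/t}.$$

So $t\ge\kappa^2\phi_n^2V_n$. The same is plainly true if $t>V_n$. This proves (4.6).

Secondly, fix $0<\delta<1/2$. For a nonempty block $I_m$, let $M=M(m)$ be the largest integer such that every set of at most $M$ indices in $I_0\cup\dots\cup I_m$ has total weight below $\delta2^m$. We claim that

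$$\sum_me^{-\varepsilon M(m)}<\infty\qquad\text{for every }\varepsilon>0.\tag{4.7}$$

Choose an integer $l$ with $2^{2-l}\le\delta$. The blocks up to $I_{m-l}$ have total weight below $\delta2^{m-1}$. Therefore

$$M(m)+1\ge\min_{m-l<m'\le m}M_{m'}(\delta/(2l)).$$

Keeping the heaviest indices shows that $M_{m'}(\delta'/q)\le M_{m'}(\delta')/q+1$ for every positive integer $q$. Hence (C4) implies (4.7). In particular, $M(m)\to\infty$.

*Step 5: the recent votes.* By (4.6), choose $c_0>0$ and a set $A$ of regular points, with $\mu(A)>1-\delta$, on which $\beta_n\ge c_0\phi_n^2V_n$ for all $n$. Fix a nonempty block $I_m$ with $M\ge1$.

For $x\in A$, divide $I_m$ into maximal intervals $J$ on which both $k_n(x)$ and $\lfloor\log_2\beta_n(x)\rfloor$ are constant. For $n\in J$ put

$$g_n(x)=\min\Big(1,\ \max_{j\in J}\frac{|\Delta(\lambda_j,j]|}{\beta_{\min J}}\Big).$$

This dominates $\min(1,|\Delta(\lambda_n,n]|/\beta_n)$. The index $\lambda_j$ is constant on $J$, and $\beta_{\min J}>\beta_{\max J}/2$. By (3.2), $\mathrm Eg_n(x)\le2\omega_{\max J}$, so

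$$\mathrm E\int_Ag_n\,d\mu\longrightarrow0.\tag{4.8}$$

At levels at most $k$ we have $c_04^{-k-1}2^m\le\beta_n<2^{m+1}$. Hence, for each $x$, at most $C_0(k+1)$ intervals have level at most $k$, where $C_0$ depends only on $c_0$.

For a finite set $\mathcal K$ of levels and $n\in I_m$, define

$$F_n=\int_Ag_n(x)\,1\{k_n(x)\in\mathcal K\}\,d\mu(x).$$

Let $\Gamma_n$ be the integral over $A$ of the number of intervals with level in $\mathcal K$ that have begun by time $n$. Hypothesis (3) of Lemma 2.2 holds with $\Gamma=C_0(\max\mathcal K+1)$. Hypothesis (1) holds with the bound 2, where for an observation with pattern $y$ we take

$$c_{ni}=\int\min\big(v_iG_i(x,y)/\beta_{\min J}(x),\,1\big)\,d\mu(x).\tag{4.9}$$

This integral is over those $x\in A$ with $k_n(x)\in\mathcal K$ and $\lambda_n(x)<i\le\max J$. For such $x$ we have $k_i(x)=k_n(x)$, and hence $\phi_i(x)<2\phi_n(x)$.

First take $\mathcal K=\{0,\dots,M\}$. Either at least $M$ of $v_1,\dots,v_n$ exceed $\beta_n$, or those not exceeding $\beta_n$ add up to at least $2^{m-1}$. By (3.1),

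$$1\ge\kappa\phi_nT_n(\beta_n)\ge\kappa\phi_n\min(M,\,2^{m-1}/\beta_n).$$

Thus $\phi_n\le1/(\kappa M)$ or $\beta_n\ge\kappa\phi_n2^{m-1}$. In either case, the integrand in (4.9) is at most

$$1\{x\in B(y,h_i)\}\,\frac8{\kappa\phi_i(x)}\max(1/M,\,v_i2^{-m}).$$

Lemma 2.1 gives $c_{ni}\le C_1\max(1/M,v_i2^{-m})$, with $C_1=8\gamma/\kappa$.

Let $\mathcal H$ consist of the indices in $I_0\cup\dots\cup I_m$ with $v_i>2^m/M$. There are fewer than $M$ of them, so their total weight is below $\delta2^m$. Lemma 2.2 applies with $c=C_1/M$ and $\tau=C_1\delta$, and gives

$$P\Big\{\max_{n\in I_m}(F_n-\mathrm EF_n)>2(C_1+1)\delta\Big\}\le\Big(\frac{C_0(M+1)}\delta+1\Big)e^{-\delta^2M/(28C_1)}.\tag{4.10}$$

Next take $\mathcal K=\{k\}$ with $k>M$. Now (4.3) gives $c_{ni}\le\gamma2^{-k}$. Hence

$$P\Big\{\max_{n\in I_m}(F_n-\mathrm EF_n)>2\delta_k\Big\}\le\big(C_0(k+1)^3+1\big)e^{-2^k\delta_k^2/(28\gamma)}\le C_2e^{-k},\tag{4.11}$$

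where $C_2$ depends only on $C_0$ and $\gamma$.

By (4.7), the bound (4.10) and the sum of (4.11) over $k>M$ are both summable in $m$. So with pr. 1, for all large $m$ and all $n\in I_m$,

$$\int_Ag_n\,d\mu\le\mathrm E\int_Ag_n\,d\mu+2(C_1+1)\delta+2\sum_{k>M(m)}\delta_k .$$

By (4.8) and $\mu(A)>1-\delta$, the recent votes contribute at most $(2C_1+3)\delta$ to the upper limit in (4.2). Since $C_1$ does not depend on $\delta$, we may let $\delta\to0$. This proves (4.2) and the theorem. ∎

COROLLARY 4.1.1. *Assume (3.8). If $a_n\log n\to0$, then $\{D_n\}$ is universally* AO(I). *If the gains are nonincreasing, this condition is also necessary.*

PROOF. It suffices to examine (C4). Under (3.8), $v_n/V_n\to0$, so the total weight of $I_m$ is $(1+o(1))2^m$.

Let $u_m$ be the value of $W_n/V_n$ at the last index of $I_m$. It is a weighted mean of the $p_i$, and is nonincreasing in $m$. Suppose $a_n\log n\to0$, and consider large $m$.

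If $p_i\ge u_m/2$ throughout $I_m$, then $v_i\le4a_i2^m$ there. Hence $M_m(\delta)\ge2\log(\min I_m)$, and these blocks contribute a finite sum to (C4).

Otherwise $p_i<u_m/2$ throughout $I_{m+1}$, which implies $u_{m+1}\le\frac56u_m$. So $u_m$ decreases geometrically along these blocks. In them $v_i\le W_i\le2u_m2^m$, whence $M_m(\delta)\ge\delta/(2u_m)$. Their contribution is also finite.

Conversely, let the gains be nonincreasing, with $a_n\ge c/\log n$ for infinitely many $n$, where $0<c\le1$. Since $W_i\ge p_iV_i$, we have $v_i/V_i\ge a_i\ge c/\log n$ for $i\le n$. Thus at least $cn/\log n-O(1)$ blocks lie in $[1,n]$. All but a bounded number of them have $M_m(c/2)\le\frac12\log n+1$. So (C4) fails. ∎

Combining Corollaries 3.1.1 and 4.1.1 gives the following. The case $\alpha=1$ is the Wolverton–Wagner algorithm.

COROLLARY 4.1.2. *Let $a_n=n^{-\alpha}$ with $0<\alpha\le1$. Then universal* AO(I) *and universal* AO(II) *are both equivalent to*

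$$h_n\to0\qquad\text{and}\qquad n^\alpha h_n^N\to\infty .$$

EXAMPLE. Let $a_n=1/\log(en)$, $h_n\downarrow0$ and $h_n^N\log n\to\infty$. Then the algorithm is universally AO(II) but not universally AO(I). So the equivalence in [1] does not extend to all gains.

REMARK.

(1) The sufficiency proofs use only that $Y$ is bounded. Applying them also to $Y\equiv1$ treats the regression estimate $\sum v_iY_iG_i/\sum v_iG_i$, with $0/0=0$. It converges in $L^1(\mu)$ in the mean, for every distribution with bounded $Y$, exactly when (C1)–(C3) hold. It does so with pr. 1 exactly when (C1)–(C4) hold. Necessity follows by taking signs.

(2) The monotonicity of the bandwidths is used in Lemma 2.3 and in the definition of the levels. We have not characterized non-monotone bandwidths or kernels of unbounded support.

## References

[1] DEVROYE, L. and KRZYŻAK, A.: *An equivalence theorem for $L_1$ convergence of the kernel regression estimate.* J. Statist. Plann. Inference, **23** (1989), 71–82.

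[2] DEVROYE, L. and WAGNER, T. J.: *On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination.* Z. Wahrsch. Verw. Gebiete, **51** (1980), 15–25.

[3] FREEDMAN, D. A.: *On tail probabilities for martingales.* Ann. Probab., **3** (1975), 100–118.

[4] GNEDENKO, B. V. and KOLMOGOROV, A. N.: *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley (1954).

[5] GREBLICKI, W. and PAWLAK, M.: *Necessary and sufficient consistency conditions for a recursive kernel regression estimate.* J. Multivariate Anal., **23** (1987), 67–76.

[6] GYÖRFI, L., KOHLER, M. and WALK, H.: *Weak and strong universal consistency of semi-recursive kernel and partitioning regression estimates.* Statist. Decisions, **16** (1998), 1–18.

[7] HILL, J. D.: *The Borel property of summability methods.* Pacific J. Math., **1** (1951), 399–409.

[8] KRZYŻAK, A. and PAWLAK, M.: *Almost everywhere convergence of a recursive regression function estimate and classification.* IEEE Trans. Inform. Theory, **30** (1984), 91–93.

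[9] MATTILA, P.: *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press (1995).

[10] MOKKADEM, A., PELLETIER, M. and SLAOUI, Y.: *The stochastic approximation method for the estimation of a multivariate probability density.* J. Statist. Plann. Inference, **139** (2009), 2459–2478.

[11] NGUYEN, H. H., NGUYEN, Q. D. T., NGUYEN, D. A. and MAGULURI, S. T.: *Almost sure convergence of stochastic approximation: an interplay of noise and step size.* arXiv:2602.10580 (2026).

[12] WALK, H.: *Strong universal pointwise consistency of recursive regression estimates.* Ann. Inst. Statist. Math., **53** (2001), 691–707.

[13] WATANABE, M.: *On asymptotically optimal algorithms for pattern classification problems.* Bull. Math. Statist., **15**, No. 3–4 (1973), 31–48.

[14] WOLVERTON, C. T. and WAGNER, T. J.: *Asymptotically optimal discriminant functions for pattern classification.* IEEE Trans. Inform. Theory, **15** (1969), 258–265.
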